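# NEARLY TIGHT BOUNDS ON THE LENGTH OF THE EXTENDED POLL FOR POLYNOMIAL AND ANALYTIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed variable pattern search algorithm of Audet and Dennis explores promising discrete neighbors by an extended poll, which is a descent on a mesh of fixed size $\Delta$. With $n$ continuous variables, a count of mesh points limits this descent to $O(\Delta^{-n})$ steps. We show that if $n\ge2$, the objective is real analytic, and the level set is compact, then it has $O(\Delta^{1-n}\log(1/\Delta))$ steps. For the strong extended poll and $n\ge3$ the logarithm can be dropped. The exponent $n-1$ is optimal. For each $n\ge3$ and $\delta>0$ we construct a single polynomial problem with one binary variable, together with a starting point. With coordinate directions and a mesh that is refined by the factor four and never coarsened, every sufficiently late unsuccessful iteration on this problem contains an extended poll of at least $\Delta^{-(n-1-\delta)}$ steps. This holds for every search strategy, every polling order, and every positive trigger.

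**Key words.** pattern search algorithm, mixed variable programming, extended poll, worst-case complexity, real analytic function

**AMS subject classifications.** 65K05, 90C11, 90C56, 90C60

## 1. Introduction

Audet and Dennis [4] extended the pattern search methods of Torczon [15] to problems with categorical variables. The new ingredient of their algorithm, called GMVP, is the EXTENDED POLL. When the value at a discrete neighbor of the incumbent exceeds the incumbent value by at most $\xi$, the algorithm descends from that neighbor on the current mesh until it beats the incumbent or can go no further. A strong version takes the best available step each time. The extended poll remains part of later mixed variable methods [1], [5].

The analysis in [4] shows that the number $J$ of steps in this descent is finite, because the points are distinct mesh points in a compact set. With $n$ continuous variables and mesh size $\Delta$, the argument gives

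$$J=O(\Delta^{-n}).\tag{1.1}$$

The small example in [4, section 5.1] has $J$ of order $1/\Delta$. There is reason to expect that order for every polynomial, at least from the strong version. D'Acunto and Kurdyka [8] bound the length of the gradient trajectories of a polynomial in a ball in terms of its degree and the dimension. Absil, Mahony, and Andrews [2] carry the finite length argument for analytic functions over to iterations that satisfy a sufficient decrease condition.

We determine how far the exponent in (1.1) can be lowered for such objectives. For $n\ge2$, a real analytic objective, and any poll directions allowed in [4], Theorem 3.5 gives

$$J=O\big(\Delta^{1-n}\log(1/\Delta)\big).\tag{1.2}$$

For $n\ge3$ and the strong version, Theorem 3.6 gives $J=O(\Delta^{1-n})$. Both bounds are uniform over polynomials of bounded degree.

We then show that the exponent cannot be lowered further. Theorem 4.2 attains the order $\Delta^{1-n}$ with polynomials of bounded degree that depend on $\Delta$. Theorem 4.5 removes that dependence. For $n\ge3$ and $\delta>0$, it gives one polynomial problem on which GMVP, with a specified starting point and mesh update, performs an extended poll of length

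$$J\ge\Delta_k^{-(n-1-\delta)}\tag{1.3}$$

at every sufficiently late unsuccessful iteration $k$. Both examples use coordinate directions, and their degrees are exponential in $n$. The second degree also grows as $\delta\to0$.

At each counted step exactly one direction gives a decrease, so no polling rule avoids the cost. By comparison, an extended poll that demands a decrease of $c\Delta^2$ per step has at most $1+\xi/(c\Delta^2)$ steps. Thus for $n\ge4$ simple decrease has a strictly larger worst-case exponent than sufficient decrease, even on polynomials.

The closest earlier work is of two kinds. For direct search, Audet [3] shows by examples that the limit point results for continuous pattern search are tight, and Vicente [16] proves complexity bounds under sufficient decrease. Neither treats the length of the extended poll. For local search, recursive constructions of long monotone paths go back to Klee and Minty [12]. Disser and Mosis [9] and Kaznatcheev and Volgering [11] give polynomials on the hypercube for which every improving path from a given vertex is exponentially long in the dimension. We share with these works the ideas of recursion and of leaving only one improving move. In our setting the dimension and the degree stay fixed while the mesh is refined. We know of no earlier bound of the form (1.2) or (1.3).

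Section 2 fixes the terminology, section 3 proves the upper bounds, and section 4 contains the examples.

## 2. The extended poll

**2.1. The algorithm.** We recall what is needed from [4]. The objective $f$ is minimized over points $x=(x^c,x^d)$, where $x^c$ lies in a box $\Omega^c\subset\mathbb R^n$ and $x^d$ is discrete. Each $x$ has a finite set of neighbors $\mathcal N(x)$. The poll directions come from finitely many positive spanning sets. Their union $D$ is a finite set of nonzero vectors in a lattice $G\mathbb Z^n$, with $G$ nonsingular.

Iteration $k$ looks for a mesh point better than the incumbent $x_k$. It may begin with an arbitrary finite SEARCH on the mesh. Before the iteration is declared unsuccessful and $\Delta_k$ is reduced, the following must all fail to produce a better point:

- the feasible points $x_k+\Delta_k(b,0)$, with $b$ in one of the positive spanning sets;
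- the points of $\mathcal N(x_k)$;
- an EXTENDED POLL from each $y\in\mathcal N(x_k)$ with $f(y)\le f(x_k)+\xi$.

The extended poll keeps $y^d$ fixed and takes feasible decreasing steps $\Delta_kb$. It stops when it beats the incumbent or when a whole positive spanning set offers no such step. As in [4], the level set $L_\Omega(x_0)$ of feasible points with $f(x)\le f(x_0)+\xi$ is assumed compact.

**2.2. Descent paths.** The discrete variables are constant during an extended poll, so we suppress them here and in section 3.

**Definition 2.1.** A *descent path* with mesh size $\Delta$ is a sequence $y^0,\dots,y^J$ in $\mathbb R^n$ such that $y^{j+1}-y^j\in\Delta D$ and $f(y^{j+1})<f(y^j)$ for $j<J$. It is *complete* if each $y^{j+1}$ minimizes $f$ over the feasible points $y^j+\Delta b$, where $b$ ranges over a positive spanning subset of $D$.

Every extended poll is a descent path, and the STRONG EXTENDED POLL of [4, section 4.3] is a complete one. The path lies in one of the finitely many compact slices of $L_\Omega(x_0)$ obtained by fixing $x^d$. It requires the value of $f$ at no fewer than $J$ and no more than $|D|(J+1)$ points besides $y^0$.

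## 3. Proof of the upper bounds

Throughout this section $n\ge2$, the set $K\subset\mathbb R^n$ is compact, and $f$ is real analytic on an open set $U\supset K$. All paths lie in $K$. The letters $c$ and $C$ denote positive constants that do not depend on $\Delta$, on the path, or on the radius $\rho$ introduced below. When $f$ is a polynomial, they depend on $f$ only through a bound on its degree.

The plan is to cover $K$ by balls on which the directional derivatives of $f$ are nearly constant. We show that a path visits only $O((\rho/\Delta)^{n-1})$ points of such a ball of radius $\rho$, however often it returns.

After a linear change of variables, $D\subset\mathbb Z^n$. Put $\beta=\max_{b\in D}\|b\|$. By (1.1) it suffices to treat small $\Delta$. A path then stays in one component of $U$, so we assume that $U$ is connected. Fix $\rho_0\in(0,1]$ and a finite union of closed cubes $K'\subset U$ containing the $4\rho_0$-neighborhood of $K$. For polynomials take $U=\mathbb R^n$ and $\rho_0=1$. We write $\partial_bf=b^T\nabla f$, and $B(x,\rho)$ is the closed ball.

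Besides the Weierstrass preparation theorem and the Noetherian property of the ring of analytic germs, we use one finiteness theorem. Consider a family of sets defined by finitely many inequalities, analytic jointly in the variables and the parameters on a neighborhood of a compact box, with both restricted to that box. Then the sets have a uniformly bounded number of connected components; see [7, section 3]. For polynomial inequalities the bound depends only on their number, their degrees, and the dimension [6, Chapter 7].

**3.1. Regular balls.** The first lemma says that $f$ behaves along lines like a polynomial of bounded degree. Passing from a chain of ideals to a linear differential equation is a known device; see [14].

**Lemma 3.1.** *There is an integer $d\ge1$ with the following property. For each $b\in D$ there are smooth functions $V_1,\dots,V_d$ on $\mathbb R^n\times\mathbb R$ such that*

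$$f(w+tb)-f(w)=\sum_{l=1}^dV_l(w,t)\,\partial_b^lf(w)\tag{3.1}$$

*whenever the segment $[w,w+tb]$ lies in $K'$. Moreover, $V_l(w,t)-t^l/l!$ is $t^{d+1}$ times a smooth function.*

*Proof.* For a polynomial of degree at most $d$, take $V_l=t^l/l!$.

In general, at each point of $K'$ the ideals generated by the germs of $\partial_bf,\dots,\partial_b^lf$ stabilize as $l$ grows. Hence near that point

$$\partial_b^{d+1}f=\sum_{l=1}^dA_l\,\partial_b^lf$$

for some $d$ and some analytic $A_l$. Differentiation gives a relation of the same form for every larger $d$. By compactness and a partition of unity, one $d$ serves on all of $K'$ and for all $b\in D$, with smooth compactly supported $A_l$.

The left side $\psi(t)$ of (3.1) therefore satisfies $\psi(0)=0$ and $\psi^{(d+1)}=\sum_lA_l(w+tb)\psi^{(l)}$. Let $V_l(w,\cdot)$ be the solution of this linear equation whose derivatives of orders $0,\dots,d$ at $t=0$ agree with those of $t^l/l!$. Uniqueness and smooth dependence on $w$ give the result. □

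Let $\Phi=\{\partial_b^lf: b\in D,\ 1\le l\le d\}$. For $0<\rho\le\rho_0$, call $x\in K$ *$\rho$-regular* if

$$\rho\|\nabla\varphi(y)\|\le|\varphi(y)|\qquad\text{for all }y\in B(x,\rho),\ \varphi\in\Phi.\tag{3.2}$$

By Gronwall's inequality, each $\varphi\in\Phi$ then either vanishes on the ball, and hence on $U$, or has no zero in the ball and satisfies

$$\tfrac13\le\varphi(y)/\varphi(x)\le3\qquad\text{for }y\in B(x,\rho).\tag{3.3}$$

**Lemma 3.2.** *The points of $K$ that are not $\rho$-regular can be covered by $C\rho^{1-n}$ balls of radius $\rho$.*

*Proof.* Each such point is within $\rho$ of a set $E=\{y\in K':\rho\|\nabla\varphi(y)\|>|\varphi(y)|\}$, where $\varphi\in\Phi$ is not identically zero. It suffices to cover $E$, and we may assume that $\rho$ is small.

We first show that $E$ has volume at most $C\rho$. At a given point of $K'$, choose $n$ independent directions along which $\varphi$ does not vanish identically. For each of them use linear coordinates $(y',t)$, with $t$ varying in that direction. By Weierstrass preparation, $\varphi$ is locally a unit times a monic polynomial in $t$, with complex roots $\zeta_i(y')$. Away from the zeros of $\varphi$,

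$$|\partial_t\varphi/\varphi|\le C+\sum_i|t-\zeta_i(y')|^{-1}.$$

At a point of $E$ one of these $n$ quotients exceeds $c/\rho$, so $t$ is within $C\rho$ of a root. Fubini's theorem and compactness give the volume bound. For a polynomial, factor $\varphi$ on each coordinate line on which it is not identically zero. The constant then depends on $\varphi$ only through its degree.

We pass from volume to a covering by an argument of Vitushkin type (see [17]). By averaging, some translate of the cubical grid of side $\rho$ has at most $C\rho^{1-n}$ vertices in $E$. For a closed cell that meets $E$, take a face of least dimension $i$ that meets $E$. If $i\ge1$, the relative boundary of this face misses $E$. The relative interior of the face then contains a whole component of $E\cap\Pi$, where $\Pi$ is its affine hull.

Only $O(\rho^{i-n})$ such $i$-dimensional planes $\Pi$ meet $K'$, and each $E\cap\Pi$ has a bounded number of components. A face belongs to at most $2^n$ cells. Hence $O(\rho^{1-n})$ cells meet $E$. □

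**3.2. Returning to a regular ball.** A path can use only the directions in $D_1=\{b\in D:\partial_bf\not\equiv0\}$. If these are all parallel, the path lies on a line and $J=O(1/\Delta)$. We assume from now on that they are not.

Let $x$ be $\rho$-regular. Choose $b\in D_1$ to minimize $|\partial_bf(x)|$. Among the vectors of $D_1$ not parallel to $b$, choose $b'$ to minimize the same quantity, and put

$$\alpha=|\partial_{b'}f(x)|\ge|\partial_bf(x)|>0.$$

Crossing the ball in the direction $b$ may lower $f$ by much less than $\rho\alpha$. The next lemma shows that a path cannot cross and then come back for so small a decrease.

**Lemma 3.3.** *There are positive constants $\kappa$, $C_0$, and $C$ with the following property. If $x$ is $\rho$-regular and $\rho\ge C_0\Delta$, then a descent path has at most $C\rho/\Delta$ points in $B(x,\rho/16)$ whose values lie in any given interval of length $\kappa\rho\alpha$.*

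*Proof.* We choose $\kappa$ small first, and then $C_0\ge8\beta$ large. After deleting the beginning and the end of the path, we may assume that

$$y^0\in B(x,\rho/16),\qquad f(y^0)-f(y^J)\le\kappa\rho\alpha.\tag{3.4}$$

Call a step *parallel* if it is a multiple of $b$, and *transverse* otherwise. Write $y^j=w^j+t^jb$, where $t^0=0$, parallel steps change only $t$, and transverse steps change only $w$. A parallel step changes $t$ by an amount of modulus between $\Delta/\beta$ and $\beta\Delta$. Define

$$R(w,t)=f(w+tb)-f(w),\qquad A(T)=\sum_{l=1}^dT^l\,|\partial_b^lf(x)|.$$

*Three estimates.* Suppose that $w^0,\dots,w^j\in B(x,\rho)$. Let $T=|t^j|$, and let $I$ be the interval with endpoints $0$ and $t^j$. For $w\in B(x,\rho)$ and $t\in I$, the point $w+tb$ is within $2\rho+\beta\Delta$ of the path. It therefore lies in the interior of $K'$, so (3.1) applies, and $T$ is bounded by a constant. We claim that, for a constant $C_1\ge1$,

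$$\|\nabla_wR(w,t^j)\|\le C_1A(T)/\rho\qquad\text{for }w\in B(x,\rho),\tag{3.5}$$

$$T\max_{t\in I}|\partial_tR(y^0,t)|\le C_1A(T),\qquad A(T)\le C_1\max_{t\in I}|R(y^0,t)|,\tag{3.6}$$

$$A(T')\le C_1T'\alpha\qquad\text{for }0\le T'\le\rho.\tag{3.7}$$

Lemma 3.1 gives $|V_l|+\|\nabla_wV_l\|\le C|t|^l$ and $|\partial_tV_l|\le C|t|^{l-1}$. With (3.2) and (3.3), these yield (3.5) and the first part of (3.6).

For the second part, consider the polynomial $\sum_lt^l\partial_b^lf(y^0)/l!$. Its maximum modulus on $I$ is at least $cA(T)$, by (3.3) and the equivalence of norms on polynomials of degree at most $d$. When $T\le1$, it differs from $R(y^0,t)$ by at most $CTA(T)$ on $I$. This proves the inequality for $T$ at most a small constant $T_0$. For larger $T$, use the subinterval of length $T_0$ with endpoint $0$ and the bound $A(T)\le CA(T_0)$.

Finally, (3.2) gives $|\partial_b^lf(x)|\le(\beta/\rho)^{l-1}\alpha$, which implies (3.7).

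*The path stays in a tube.* Put $\lambda=1/(6C_1\beta)$. We prove by induction that

$$w^j\in B(x,\rho/8),\qquad A(|t^j|)\le\lambda\rho\alpha\tag{3.8}$$

for all $j$. This is clear for $j=0$. Assume it up to an index $j<J$.

Consider a transverse step from $y^i$, with $i\le j$, in a direction $b''$. The segment $[w^i,w^{i+1}]$ lies in $B(x,\rho)$. On it $\partial_{b''}f$ has constant sign and modulus at least $\alpha/3$. By (3.5), its points $w$ satisfy

$$|\partial_{b''}f(w+t^ib)-\partial_{b''}f(w)|\le\alpha/6.$$

Since the step decreases $f$, integration along the segment gives

$$f(y^i)-f(y^{i+1})\ge\Delta\alpha/6,\qquad 0<f(w^i)-f(w^{i+1})\le2\big(f(y^i)-f(y^{i+1})\big).$$

By (3.4) there are at most $6\kappa\rho/\Delta$ such steps. Therefore, for $i\le j+1$,

$$\|w^i-y^0\|\le6\beta\kappa\rho,\qquad0\le f(y^0)-f(w^i)\le2\kappa\rho\alpha.$$

For small $\kappa$ the first inequality gives $w^{j+1}\in B(x,\rho/8)$. The second, with (3.4), gives $|R(w^i,t^i)|\le2\kappa\rho\alpha$. Moving from $w^i$ to $y^0$ and using (3.5), we obtain

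$$|R(y^0,t^i)|\le2\kappa\rho\alpha+(C_1\lambda\alpha)(6\beta\kappa\rho)=3\kappa\rho\alpha\qquad(i\le j).$$

Every point of $I$ is within $\beta\Delta$ of some $t^i\in I$ with $i\le j$. If $T\ge2C_1^2\beta\Delta$, then (3.6) gives

$$A(T)\le3C_1\kappa\rho\alpha+C_1^2\beta\Delta\,A(T)/T\le3C_1\kappa\rho\alpha+\tfrac12A(T),$$

so $A(T)\le6C_1\kappa\rho\alpha$. For smaller $T$ the same bound follows from (3.7) once $C_0$ is large, and so does $A(\beta\Delta)\le6C_1\kappa\rho\alpha$. Hence, for small $\kappa$,

$$A(|t^{j+1}|)\le A\big(2\max\{T,\beta\Delta\}\big)\le2^d\cdot6C_1\kappa\rho\alpha\le\lambda\rho\alpha.$$

This completes the induction. In particular, the whole path has at most $6\kappa\rho/\Delta$ transverse steps.

*The path cannot come back.* If $\|t^jb\|\le\rho/2$, a parallel step from $y^j$ stays in $B(x,\rho)$, where $\partial_bf$ has constant sign. All such steps move $t$ in the same direction. Thus there are $O(\rho/\Delta)$ parallel steps before $\|t^jb\|$ first exceeds $\rho/2$, and afterward $\|t^jb\|\ge\rho/2-\beta\Delta\ge3\rho/8$.

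By (3.8), a point $y^j\in B(x,\rho/16)$ has $\|t^jb\|\le3\rho/16$. All such points therefore occur within the first $O(\rho/\Delta)$ steps. □

**Proposition 3.4.** *If $x$ is $\rho$-regular and $\rho\ge C_0\Delta$, then a descent path has at most $C(\rho/\Delta)^{n-1}$ points in $B(x,\rho/16)$.*

*Proof.* The path lies in $y^0+\Delta\mathbb Z^n$. Since $b$ and $b'$ are independent vectors from a fixed finite subset of $\mathbb Z^n$, the mesh points in the ball lie on $O((\rho/\Delta)^{n-2})$ planes parallel to their span.

By (3.3), both $|\partial_bf|$ and $|\partial_{b'}f|$ are at most $3\alpha$ on the ball. The values of $f$ on the part of one plane inside the ball thus lie in an interval of length $C\rho\alpha$. Cover it by a bounded number of intervals of length $\kappa\rho\alpha$ and apply Lemma 3.3 to each. □

**3.3. The main results.** It remains to sum over the scales.

**Theorem 3.5.** *Let $n\ge2$, and let $f$ be real analytic near the compact set $K$. There is a constant $C$ such that, for $0<\Delta\le1/2$, every descent path in $K$ satisfies*

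$$J\le C\Delta^{1-n}\log(1/\Delta).$$

*If $f$ is a polynomial of degree at most $d$, then $C$ depends only on $d$, $D$, and $K$.*

*Proof.* Let $\rho_i=2^{-i}\rho_0$, and let $i_*$ be the last index with $\rho_i\ge C_0\Delta$. Let $S_0$ be the set of $\rho_0$-regular points. For $1\le i\le i_*$, let $S_i$ be the set of points that are $\rho_i$-regular but not $\rho_{i-1}$-regular.

A maximal $\rho_i/16$-separated subset of $S_i$ has $O(\rho_i^{1-n})$ points, by Lemma 3.2 for $i\ge1$ and by compactness for $i=0$. The balls of radius $\rho_i/16$ around these points cover $S_i$. By Proposition 3.4, the number of path points in $S_i$ is at most

$$C\rho_i^{1-n}(\rho_i/\Delta)^{n-1}=C\Delta^{1-n}.$$

By Lemma 3.2 again, the rest of $K$ is covered by $O(\Delta^{1-n})$ balls of radius $\rho_{i_*}<2C_0\Delta$. Each contains a bounded number of mesh points. Since $i_*=O(\log(1/\Delta))$, the theorem follows. □

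**Theorem 3.6.** *Under the assumptions of Theorem 3.5, if $n\ge3$, then every complete descent path in $K$ satisfies $J\le C\Delta^{1-n}$. The constant is again uniform over polynomials of bounded degree.*

*Proof.* Only $O(\Delta^{1-n})$ path points are close enough to the boundary of $\Omega^c$ to have an infeasible poll point. We disregard these and the last point.

Let $x$ be $\rho$-regular with $\rho\ge C_0\Delta$. Every positive spanning subset of $D$ contains a vector $b''$ with $\partial_{b''}f(x)\le-c\|\nabla f(x)\|<0$. By (3.3) and completeness, each remaining step from a point of $B(x,\rho/16)$ lowers $f$ by at least $c\Delta\|\nabla f(x)\|/3$.

Since $D$ spans $\mathbb R^n$, (3.3) also bounds the oscillation of $f$ on the ball by $C\rho\|\nabla f(x)\|$. So the ball contains $O(\rho/\Delta)$ of the remaining points. The covering in the previous proof now gives

$$J\le C\Delta^{1-n}+C\Delta^{-1}\sum_{i=0}^{i_*}\rho_i^{2-n}=O(\Delta^{1-n}).\qquad\square$$

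By section 2.2, these theorems bound the extended polls of GMVP whenever $f(\cdot,x^d)$ is analytic near the corresponding slice of $L_\Omega(x_0)$ for each $x^d$. They also bound any run of successful poll steps at a fixed mesh size in continuous pattern search.

## 4. Examples

From now on $D=\{\pm e_1,\dots,\pm e_n\}$. We first build a forced path on the integer lattice. We then realize it with a polynomial that depends on the mesh size, and finally with one that does not.

**4.1. A forced lattice path.** Let $h_0=2$, $h_{r+1}=4h_r+1$, and $a_j=h_{j-1}$. Describe a point of $\mathbb Z^{r+1}$ by its first $r$ coordinates $q$ and by its *layer*

$$s=q_{r+1}-\sum_{j=1}^ra_jq_j.$$

The neighbors of $(s,q)$ under coordinate steps are $(s\pm1,q)$ and $(s\mp a_j,\,q\pm e_j)$ for $j\le r$.

The path will occupy a bounded number of layers. The layer serves as a finite control and $q$ as a set of counters, as in a vector addition system with states [10]. Because the layers are slanted, no counter can change unless the control changes too.

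**Lemma 4.1.** *For each $r\ge0$ there are polynomials $T(N)$ and $F_s(q,N)$, $s\in\mathbb Z$, with integer coefficients and of degree at most two in $q$, that have the following property. For every integer $N\ge3$, the function $F(s,q)=F_s(q,N)$ is nonnegative on $\mathbb Z\times\mathbb Z^r$, and there is a lattice path $\Gamma_r$ such that:*

(a) *$\Gamma_r$ runs from $(0,0)$, where $F=T$, to $(h_r,0)$, where $F=0$, and $F$ decreases strictly along it.*

(b) *At each point of $\Gamma_r$, every neighbor other than the successor has a strictly larger value of $F$.*

(c) *$\Gamma_r$ lies in $\{0,\dots,h_r\}\times\{0,\dots,N\}^r$, visits every $q\in\{0,\dots,N\}^r$, and has at least $(N+1)^r$ steps. Only its last point has a neighbor in a layer above $h_r$.*

(d) *If $r\ge1$, then $\Gamma_r$ begins with $N+1$ consecutive copies of $\Gamma_{r-1}$, on which $q_r=0,1,\dots,N$, respectively.*

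*Proof.* For $r=0$, take $T=2$, let $F(s)=2-s$ for $s=0,1,2$, and let $F(s)=3$ otherwise.

Given the construction for $r$, write $h=h_r=a_{r+1}$ and call the new counter $c$. Put

$$S=(h+1)N^2,\qquad T'=S+1+(T+1)N^2+T,\qquad M=T'+1,$$

and define

$$F'(s,q,c)=\begin{cases}
S+1+(T+1)(N-c)^2+F(s,q), & 0\le s\le h,\\
S+M\big(\|q\|^2+(c-N)^2\big), & s=h+1,\\
(h+1)(c-2)^2+(s-2h)+1+M\|q\|^2, & 2h+1\le s\le3h,\\
(h+1)(c-1)^2+1+M\|q\|^2, & s=3h+1,\\
M\big(\|q\|^2+c^2\big), & s=4h+1,\\
M, & \text{otherwise.}
\end{cases}$$

The path $\Gamma_{r+1}$ first follows a copy of $\Gamma_r$ for each $c=0,\dots,N$. Consecutive copies are joined by the step $(h,0,c)\to(0,0,c+1)$. The path then resets $c$ while keeping $q=0$. In the coordinates $(s,c)$, this return part visits

$$(h+1,N),\quad(2h+1,N-1),$$

then the rows

$$(3h+1,c),\ (3h,c),\ \dots,\ (2h+1,c)\qquad\text{for }c=N-2,\dots,2,$$

and finally $(3h+1,1)$ and $(4h+1,0)$. There are no rows when $N=3$.

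The initial value is $T'$. The value decreases within each copy by induction, and between copies because $T+1>T$. The last copy ends with value $S+1$, and the next two values are $S$ and $(h+1)(N-3)^2+2<S$. The first step of a row lowers the value by $(h+1)(2c-3)-h\ge1$, and every other remaining step lowers it by one. This proves (a). In particular, $M$ exceeds every value on the path.

Property (d) holds by construction. All points but the last have $s\le3h+1$, and a step changes $s$ by at most $h$. Together with the induction hypothesis, this gives (c).

To prove (b), first consider a point $(s,q,c)$ of one of the copies.

- *Steps that keep $c$.* Those that stay in the layers $0,\dots,h$ are covered by induction, and negative layers have value $M$. A layer above $h$ can be reached only from $(h,0,c)$. The value there is at least $M$, except at the successor $(h+1,0,N)$ of $(h,0,N)$.
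- *The step to $(s+h,q,c-1)$.* If $s=0$, the new value is at least $S+1+(T+1)(N-c+1)^2$, which exceeds all values on the current copy. If $s\ge1$, the new layer lies in $[h+1,2h]$ and $c-1\ne N$, so the value is at least $M$.
- *The step to $(s-h,q,c+1)$.* The new layer is negative unless $s=h$. In that case (c) shows that the point is $(h,0,c)$. The step then leads to the successor if $c<N$, and it raises the value by $2T+1$ if $c=N$.

On the return part all values are at most $S$. A neighbor with $q\ne0$, or in a layer $s\le h$, has value greater than $S$. We may also ignore the layers with constant value $M$, as well as predecessors and successors. Since $h\ge2$, only the following neighbors remain, and each has a larger value than the point itself.

| Point $(s,c)$ | Neighbor | Value at the neighbor |
|---|---|---|
| $(2h+1,N-1)$ | $(2h+2,N-1)$ | larger by one |
| $(2h+1,c)$, $c\le N-2$ | $(h+1,c+1)$ | at least $M$ |
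| $(3h+1,c)$, $c\ge2$ | $(4h+1,c-1)$ | at least $M$ |
| $(3h+1,1)$ | $(3h,1)$ | $2h+2>1$ |

This proves (b). □

For the rest of the paper take $r=n-1$ and $h=h_r=(7\cdot4^r-1)/3$. Write $p=(p_1,\dots,p_n)$ for the continuous variables, and set

$$u=p_n-\sum_{j=1}^{n-1}a_jp_j,\qquad X=h+2\sum_{j=1}^{n-1}a_j,\qquad\Omega^c=[-2,2]^{n-1}\times[-X,X].$$

The path $\Gamma_{n-1}$ and all its neighbors lie in the layers $I=\{-h,\dots,2h\}$.

**Theorem 4.2.** *Let $n\ge2$, let $N\ge3$ be an integer, and let $\Delta=1/N$. There is a polynomial of degree at most $2\cdot4^n$ that has a descent path of at least $\Delta^{1-n}$ steps in the interior of $\Omega^c$. At every point of the path but the last, exactly one coordinate step gives a decrease.*

*Proof.* Let $\ell_s$, $s\in I$, be the Lagrange basis polynomials for the nodes $I$. The polynomial

$$\sum_{s\in I}\ell_s(Nu)\,F_s(Np_1,\dots,Np_{n-1},N)$$

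has degree at most $3h+2\le2\cdot4^n$. At the points of $\Delta\mathbb Z^n$ with $Nu\in I$ it agrees with $F$. Apply Lemma 4.1. □

This path is complete. Thus for $n\ge3$ and $d\ge2\cdot4^n$, the longest complete descent path in $\Omega^c$ with mesh size $1/N$, over all polynomials of degree at most $d$, has $\Theta(N^{n-1})$ steps.

**4.2. One problem for all mesh sizes.** A fixed polynomial must recover $\Delta$ from the point at which it is evaluated. Reserving a coordinate to store $\Delta$ would lower the exponent by one. Instead, the slowest counter will also store an approximation of $\Delta$. This approximation identifies the layer, and the layer together with $u$ determines $\Delta$ exactly.

Let $n\ge3$, fix an odd integer $m\ge3$, and write $v=p_{n-1}$. Define

$$\Lambda_\Delta=\big\{p:\ p_1,\dots,p_{n-1},u\in\Delta(\mathbb Z+\tfrac13)\big\}.$$

This is a translate of $\Delta\mathbb Z^n$, and $\Lambda_\Delta\subset\Lambda_{\Delta/4}$. Its points have lattice coordinates $(s,q)$, given by $u=\Delta(s+\frac13)$ and $p_j=\Delta(q_j+\frac13)$ for $j\le n-1$.

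**Lemma 4.3.** *There are an integer $L\ge1$ and a polynomial $H$, with $H\ge u^{2L}$ and $H(0)=0$, such that for $\Delta=1/N$ and integers $N\to\infty$,*

$$\sqrt{H(p)}=\Delta^{L-1}\big(1+F_s(q,N)+O(\Delta)\big).\tag{4.1}$$

*The estimate is uniform over the points $p\in\Lambda_\Delta\cap\Omega^c$ with $s\in I$ and $|v-\Delta^{1/m}|\le2\Delta^{2/m}$.*

*Proof.* Let $e$ bound the total degrees of the $F_s$, $s\in I$. Then

$$G_s(p,t)=t^e\Big(1+F_s\big(\tfrac{p_1}t-\tfrac13,\dots,\tfrac{p_{n-1}}t-\tfrac13,\tfrac1t\big)\Big)$$

is a polynomial. Put $\sigma_s=s+\frac13$, $\mu=m(e+1)$, and $\nu=\mu|I|$. By Hermite interpolation there are polynomials $\pi_s$ of degree less than $\nu$ such that, for all $s,s'\in I$,

$$\pi_s(\theta)-\mathbf 1_{s=s'}(\theta/\sigma_s)^\nu\quad\text{is divisible by}\quad(\theta-\sigma_{s'})^\mu.$$

The expression $v^{m\nu}\pi_s(u/v^m)$ is a homogeneous polynomial of degree $\nu$ in $u$ and $v^m$. Hence

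$$P(p)=\sum_{s\in I}v^{m\nu}\,\pi_s(u/v^m)\,G_s(p,u/\sigma_s)$$

is a polynomial, and $P(0)=0$.

Take a point as in the statement, in the layer $s'$. Then $u=\sigma_{s'}\Delta$ and $v^m=\Delta(1+O(\Delta^{1/m}))$. So $u/v^m=\sigma_{s'}+O(\Delta^{1/m})$, and

$$v^{m\nu}\pi_s(u/v^m)=\Delta^\nu\big(\mathbf 1_{s=s'}+O(\Delta^{e+1})\big).$$

Each $G_s(p,u/\sigma_s)$ is bounded on $\Omega^c$, and the one with $s=s'$ equals $\Delta^e(1+F_{s'}(q,N))$. Therefore

$$P(p)=\Delta^{\nu+e}\big(1+F_{s'}(q,N)+O(\Delta)\big),$$

which is positive for small $\Delta$. Set $L=\nu+e+1$ and $H=P^2+u^{2L}$. Since $0\le\sqrt H-|P|\le|u|^L=O(\Delta^L)$, we obtain (4.1). □

The polynomial $H$ will be the objective in one category. The objective in the other must bring the incumbent to the start of a copy of $\Gamma_{n-2}$ at each mesh size. Define

$$g(p)=\sum_{j=1}^{n-2}p_j^2+\varepsilon p_1^2\,Q(p),\qquad Q(p)=(v^m-3p_1)^2+p_1^{2m}u^2.$$

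Call $p\in\Lambda_\Delta\cap\Omega^c$ a *mesh minimizer* if no feasible point $p\pm\Delta e_j$ has a smaller value of $g$.

**Lemma 4.4.** *There is an $\varepsilon>0$ such that, for all small $\Delta$, every mesh minimizer satisfies*

$$p_1=\dots=p_{n-2}=u=\Delta/3,\qquad|v-\Delta^{1/m}|<\Delta.$$

*Proof.* If $t\in\Delta(\mathbb Z+\frac13)$ and $t\ne\Delta/3$, then $|t|\ge2\Delta/3$. A step of length $\Delta$ toward zero then lowers $t^2$ by

$$2\Delta|t|-\Delta^2\ge\Delta|t|/2\ge\Delta^2/3.$$

Suppose that $p_1\ne\Delta/3$. Such a step in $p_1$ is feasible, and it changes $p_1^2Q$ by at most $C\Delta|p_1|$, because $Q$ and $\nabla Q$ are bounded on $\Omega^c$. Fix $\varepsilon<1/(2C)$. The step then lowers $g$, a contradiction. Hence $p_1=\Delta/3$.

A step in $p_j$, for $2\le j\le n-2$, now changes $p_1^2Q$ by $O(\Delta^3)$. Hence $p_j=\Delta/3$ as well. A step in $p_n$ affects $g$ only through a positive multiple of $u^2$. If $u\ne\Delta/3$, the step that moves $u$ toward zero is feasible by the choice of $X$. Hence $u=\Delta/3$.

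Finally, suppose that $|v-\Delta^{1/m}|\ge\Delta$. A step in $v$ toward $\Delta^{1/m}$ is feasible and does not pass that value. Since $m$ is odd, it lowers $|v^m-\Delta|$ by at least $2(\Delta/2)^m$, and so it lowers the first term of $Q$ by at least $4(\Delta/2)^{2m}$. The second term changes by $O(\Delta^{2m+2})$. For small $\Delta$ the step lowers $g$, a contradiction. □

We can now state the main example. The domain is $\Omega^c\times\{0,1\}$, and the neighbors are obtained by flipping the binary variable: $\mathcal N(p,i)=\{(p,0),(p,1)\}$.

**Theorem 4.5.** *Let $n\ge3$ and $\delta>0$. There are polynomials $f(\cdot,0)$ and $f(\cdot,1)$ and a starting point $x_0$ with the following property. Run GMVP with coordinate directions, the continuous mesh $x_k^c+\Delta_k\mathbb Z^n$, and $\Delta_0=1$. Keep the mesh size at successful iterations, and divide it by four at unsuccessful ones. Use any trigger $\xi>0$, any SEARCH strategy, and either version of the extended poll with any polling order. Then $\Delta_k\to0$, and every sufficiently late unsuccessful iteration contains an extended poll with*

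$$J\ge\Delta_k^{-(n-1-\delta)}.$$

*Proof.* Choose an odd $m\ge3$ with $2/m\le\delta$. Let $p^0$ be the point with $p_1=\dots=p_{n-1}=u=\frac13$, and let $x_0=(p^0,0)$. By Lemma 4.4 and the boundedness of $g$ on $\Omega^c$, there is a constant $C_2\ge g(p^0)$ such that $g\le C_2\Delta^2$ at every mesh minimizer, for every $\Delta\le1$. Define

$$f(p,0)=\left(\frac{g(p)}{145\,C_2}\right)^L,\qquad f(p,1)=H(p).$$

Since $g\ge0$, the functions $f(\cdot,0)$ and $g$ order points in the same way.

We first show by induction that

$$x_k^d=0,\qquad x_k^c\in\Lambda_{\Delta_k},\qquad g(x_k^c)\le16C_2\Delta_k^2.\tag{4.2}$$

This holds for $k=0$. If it holds at iteration $k$, then every $p\in\Lambda_{\Delta_k}$ satisfies

$$f(x_k)<(\Delta_k/3)^{2L}\le u^{2L}\le f(p,1).$$

So no trial point with binary component $1$ is accepted, and a successful iteration preserves (4.2). At an unsuccessful iteration $x_k^c$ is a mesh minimizer. Then $g(x_k^c)\le C_2\Delta_k^2=16C_2\Delta_{k+1}^2$, and (4.2) is again preserved. Each mesh has finitely many feasible points, so infinitely many iterations are unsuccessful and $\Delta_k\to0$.

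Consider an unsuccessful iteration with $\Delta=\Delta_k=1/N$ small. By Lemma 4.4, the lattice coordinates of $x_k^c$ are $s=0$ and $q=(0,\dots,0,c)$, where

$$|\Delta(c+\tfrac13)-\Delta^{1/m}|<\Delta.$$

In particular $x_k^c\to0$ along the unsuccessful iterations. Since $H(0)=0$, the neighbor $(x_k^c,1)$ eventually triggers the extended poll.

Put $W=\lceil\Delta^{2/m-1}\rceil$. For small $\Delta$ we have $0\le c$ and $c+W\le N$. By Lemma 4.1(d), the extended poll starts at the first point of copy number $c$ of $\Gamma_{n-2}$ in $\Gamma_{n-1}$. The points of the copies $c,\dots,c+W-1$, and all their neighbors, lie in the interior of $\Omega^c$. They have $s\in I$ and

$$|v-\Delta^{1/m}|\le(W+1)\Delta\le2\Delta^{2/m}.$$

So (4.1) applies to all of them. The values of $F$ are integers, and hence for small $\Delta$ every strict inequality between them holds for $H$ as well.

By Lemma 4.1(a) and (b), at each point of these copies the only decreasing step leads to the successor. The extended poll cannot stop by beating the incumbent, so it traverses all $W$ copies. Lemma 4.1(c) gives

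$$J\ge W(N+1)^{n-2}\ge\Delta^{-(n-1)+2/m}\ge\Delta^{-(n-1-\delta)}.\qquad\square$$

In this example the unsuccessful iterates converge to $\hat x=(0,0)$, and its neighbor $\hat y=(0,1)$ has the same value. This is the case of equal values studied in [4, Proposition 4.9 and Theorem 4.12], and it explains why reducing $\xi$ does not help. By Lemma 4.1(c), the limit points of the extended poll points include the whole $(n-2)$-dimensional set

$$\{(p,1):\ u=v=0,\ \ 0\le p_1,\dots,p_{n-2}\le1\}.$$

The points of each extended poll are distinct, so a cache of function values cannot reduce the total number of evaluations below (1.3).

Two finer questions remain open. We do not know whether the logarithm in Theorem 3.5 is needed for paths that are not complete, or whether a single analytic problem with $n\ge3$ can attain the order $\Delta^{1-n}$ exactly.
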